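# Sharp Smoothness Thresholds for Spatial Autoregression with Learned Weights on a Repeated Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the weights of a spatial autoregression are an unknown function of $d$ characteristics, Lee (2026) obtains root-$n$ inference on the autoregressive coefficient $\rho$ under Hölder smoothness above $d/2$. This paper determines, graph by graph, how far that requirement can be lowered in the following model. The sample consists of independent copies of a fixed connected undirected graph, with positive spatial dependence, a randomized regressor, bounded outcomes, and disturbances restricted only in conditional mean. Subject to row normalization, each link weight is its own unknown function of a uniformly distributed group characteristic.

Near generic parameter values, the smoothness threshold for root-$n$ estimation is always $0$, $d/6$ or $d/4$. It is zero exactly when the units can be divided into two nonempty classes with at most one common neighbor. In that case a closed-form estimator works without learning the weights. On every other graph, uniformly consistent estimation fails for merely measurable weight functions. The generic threshold is $0$ for a square or a rook lattice, $d/6$ for a pentagon, and $d/4$ for a triangle or a queen lattice.

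**Keywords:** Spatial autoregression; unknown spatial weights; minimax lower bound; higher-order orthogonality; bipartite double cover.

**JEL Codes:** C13, C14, C21, C31.

## 1 Introduction

A spatial autoregressive (SAR) model requires two choices: which units may interact, and how strongly. Lee (2026) maintains the first choice, the *support*, and learns the second. The row-normalized weights are generated by an unknown function of $d$ pair characteristics, and an orthogonal score protects the estimate of $\rho$ against errors in that function. The resulting robustness statement, Corollary 3.3 of that paper, assumes Hölder smoothness $\alpha>d/2$. The same exponent is used for every support.

I show that the smoothness actually needed depends on the support. To isolate the cost of unknown weights, I consider $n$ independent groups that share a connected graph $G$. The regressor is randomized, outcomes are bounded, and $\rho$ lies in a compact subset of $(0,1)$. The weights vary across groups with an observed, uniformly distributed characteristic. As in Lee's model, the disturbances satisfy a conditional mean restriction and may be heteroskedastic and spatially correlated.

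The difficulty comes from weights that oscillate too quickly to be learned. The data then reveal local averages of the spatial multiplier $(I-\rho W)^{-1}$. Because the multiplier is nonlinear in $W$, averaging over weights can imitate a change in $\rho$. Let $L$ be the lowest order of the multiplier's Taylor expansion at which this imitation is possible. I prove that the threshold for root-$n$ estimation near generic parameter values is $d/(2L)$. I then prove that $L$ can only be $2$, $3$ or $\infty$, however large the graph.

| Support | $L$ | Generic threshold |
|---|---|---|
| Rook lattices, trees, even rings, graphs with a leaf | $\infty$ | $0$ |
| Odd rings with at least five units | $3$ | $d/6$ |
| Complete graphs with at least three units, queen lattices | $2$ | $d/4$ |

The paper contributes three results. The first is a necessary and sufficient graph condition under which no smoothness is needed. The same condition decides whether $\rho$ is identified when the weights are random and unobserved. The second is that on every other graph, confounding occurs by third order. This gives a lower bound of $d/6$ for all such graphs. The third is a pair of lower and upper bounds that meet at $d/(2L)$.

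Section 1.1 reviews earlier work. Section 2 sets out the model and the identification results. Section 3 contains the risk bounds and the main theorem. Section 4 treats standard supports, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

**Spatial autoregression with unknown weights.** Pinkse, Slade and Brett (2002), Sun (2016), and Gupta, Qu and Zhang (2026) estimate a weight function by series methods. Lee (2026) treats it as a nuisance. These papers give sufficient conditions. Hayes and Levin (2024) prove minimax lower bounds for peer effects, but their weights are observed and the difficulty comes from growing degrees. I know of no earlier classification of supports by the smoothness they require.

**Identification in networks.** Bramoullé, Djebbari and Fortin (2009) study known weights. Blume et al. (2015) and de Paula, Rasul and Souza (2025) study a fixed unknown matrix. Masten (2018) treats random coefficients in simultaneous equations. Closest to Section 2.3 are Lewbel, Qu and Tang (2023), who use row normalization to extract structural parameters from reduced forms averaged over unobserved networks. Niu and Xu (2026) use eigenvectors shared by all candidate weight matrices. Identification on a bipartite support can be seen in that way too, since the constant vector and the sign vector of the bipartition are always eigenvectors. My condition is broader than bipartiteness, and it is also necessary.

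**Higher-order orthogonality and nonlinear functionals.** The threshold $d/4$ is classical for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). My lower bound combines the mixtures used in that literature with moment matching as in Lepski, Nemirovski and Spokoiny (1999). My estimator combines a projected higher-order orthogonal score (Waterman and Lindsay, 1996; Mackey, Syrgkanis and Zadik, 2018) with a multiscale bias correction in the manner of Kerkyacharian and Picard (1996) and Robins et al. (2008).

Bonhomme, Jochmans and Weidner (2026) describe the nested projections that lead from Neyman orthogonality to moments free of the nuisance. Escanciano and Terschuur (2026) study how the choice of moment affects its curvature. The question answered here is where that sequence of projections loses all information about $\rho$. The use of cycle products in the answer is related to work on principal minors and diagonal similarity (Loewy, 1986).

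## 2 Theoretical Framework

**Notation.** A prime denotes transposition, $e_i$ is a coordinate vector, $\mathbf 1_S$ is the indicator vector of $S$, and $\mathbf 1$ is the vector of ones. For matrices, $\langle A,B\rangle=\operatorname{tr}(A'B)$. The norm $\|\cdot\|_{C^\alpha}$ bounds the derivatives of order below $\alpha$ and the Hölder constant, with exponent $\alpha+1-\lceil\alpha\rceil$, of those of order $\lceil\alpha\rceil-1$. Constants may depend on the model class but not on $n$.

### 2.1 SAR Model on a Repeated Network

Let $G$ be a connected simple undirected graph on $k\ge3$ units. Write $\mathcal N_i$ for the neighbors of $i$, and $\mathcal N(S)=\bigcup_{i\in S}\mathcal N_i$. Define the affine space
$$
\mathcal A=\{W\in\mathbb R^{k\times k}:\ W\mathbf 1=\mathbf 1,\ \ w_{ij}=0\text{ for }j\notin\mathcal N_i\},
$$
and let $\mathcal V$ be its direction space. A matrix in $\mathcal A$ is *admissible* if it is positive on every link. It need not be symmetric.

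We observe $n$ independent copies of $(Y,X,Z)$, where $Y,X\in\mathbb R^k$ and
$$
Y=\rho W(Z)Y+\beta X+\varepsilon. \tag{1}
$$

**Assumption 2.1 (Sampling).** $Z$ is uniform on $[0,1]^d$. $X$ is uniform on $\{-1,1\}^k$ and independent of $Z$. Moreover, $E[\varepsilon\mid X,Z]=E[\varepsilon\mid Z]$ and $\|Y\|_\infty\le B$.

The control function $E[\varepsilon\mid Z]$ is unrestricted, so the characteristic that generates the weights may be endogenous.

Define
$$
m=\frac{\beta}{1-\rho},\qquad M=(I-\rho W)^{-1},\qquad P(\rho,W)=(1-\rho)M .
$$
The rows of $P$ sum to one. The observable matrix $T=YX'$ satisfies
$$
E[T\mid Z]=\Pi(Z),\qquad \Pi=\beta M=mP(\rho,W). \tag{2}
$$

### 2.2 The Class of Interaction Operators

A *box* is a set $\Theta=[\rho_-,\rho_+]\times[m_-,m_+]\times\mathcal W$. Here $0<\rho_-<\rho_+<1$, $0<m_-<m_+$, and $\mathcal W$ is a compact convex set of admissible matrices with nonempty interior in $\mathcal A$. Fix a box, a bound $B\ge2km_+$, and a radius $B'>0$.

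Let $\mathcal P_0$ contain all laws that satisfy (1) and Assumption 2.1 with $W(\cdot)$ measurable and $(\rho,m,W(z))\in\Theta$ for every $z$. For $\alpha>0$, let $\mathcal P_\alpha$ be the subclass with $\|W-W(0)\|_{C^\alpha}\le B'$. The minimax risk is
$$
\mathfrak R_n(\alpha)=\inf_{\widehat\rho}\ \sup_{\mathcal P_\alpha}E|\widehat\rho-\rho| .
$$

This is a case of Lee's specification $w_{ij}\propto\exp g(R_{ij})$ with $d$-dimensional pair characteristics. Give the ordered links distinct integer labels $\ell_{ij}$, set $R_{ij}=Z+2\ell_{ij}e_1$, and let $g(R_{ij})=\log w_{ij}(Z)$.

The parameters are smooth functions of the reduced form:
$$
\beta=1/(\Pi^{-1})_{11},\qquad m=e_1'\Pi\mathbf 1,\qquad \rho=1-\beta/m,\qquad W=(I-\beta\Pi^{-1})/\rho. \tag{3}
$$
The lower bounds below therefore do not come from weak identification.

### 2.3 Identification

#### 2.3.1 A moment that is free of the weights

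**Definition 2.1 (Divisible support).** $G$ is *divisible* if its units can be partitioned into nonempty sets $S$ and $S^c$ with $|\mathcal N(S)\cap\mathcal N(S^c)|\le1$.

The *bipartite double cover* of $G$ has a row vertex and a column vertex for each unit. Row $i$ is joined to column $j$ when $j\in\mathcal N_i$. The graph $G$ is divisible exactly when this cover is not 2-connected. Indeed, deleting the common neighbor, if there is one, separates the rows in $S$ from the other rows. Conversely, suppose the cover is disconnected or has a cut vertex, which by symmetry may be taken to be a column. Every resulting component contains a row, and the rows of one component form a suitable $S$.

**Proposition 2.1 (Closed form on divisible supports).** Suppose $S$ is a nonempty proper set of units and $\mathcal N(S)\cap\mathcal N(S^c)\subseteq\{c\}$. Put $J=\mathcal N(S)\setminus\{c\}$ and $q=|S|-|J|$. Define the linear functionals
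$$
\mathsf a(\Pi)=\sum_{j\in J}(\Pi_{jj}-\Pi_{cj})-\sum_{i\in S}\Pi_{ii}+q\sum_{j=1}^k\Pi_{cj},
\qquad
\mathsf b(\Pi)=q\sum_{j=1}^k\Pi_{cj}-\sum_{i\in S}\Pi_{ci}.
$$
Throughout any box, $\mathsf a(\Pi)=\rho\,\mathsf b(\Pi)$, and $\mathsf b(\Pi)$ has constant sign and is bounded away from zero.

**Proof.** See Appendix A.1.

Linearity allows the identity to be averaged over any distribution of weights. Hence $\rho=\mathsf a(ET)/\mathsf b(ET)$, a formula that does not use $Z$.

#### 2.3.2 The order of confounding

The derivatives of $P$ are
$$
\dot P:=\partial_\rho P=M(W-I)M,\qquad D_W^sP[H,\dots,H]=s!\,(1-\rho)\rho^s(MH)^sM .
$$
The changes in $P$ that the weights can produce up to order $j$ therefore span
$$
\mathcal T_j=\operatorname{span}\{(MH)^sM:\ H\in\mathcal V,\ 1\le s\le j\}.
$$
Both $\dot P$ and $\mathcal T_j$ lie in the space $\mathcal Z$ of all $k\times k$ matrices with zero row sums.

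A property holds *generically* if it holds outside the zero set of a nonzero polynomial in $(\rho,W)\in\mathbb R\times\mathcal A$. By polarization, $\mathcal T_j$ is spanned by finitely many matrices that are rational in $(\rho,W)$. Comparing ranks shows that the statement $\dot P\in\mathcal T_j$ is either generically true or generically false.

**Definition 2.2 (Confounding order).** $L$ is the least $j$ such that $\dot P\in\mathcal T_j$ generically, with $L=\infty$ if there is none. When $L<\infty$, a box is *regular* if $\mathcal T_{L-1}$ has constant dimension on it and nowhere contains $\dot P$.

We have $\mathcal T_1=M\mathcal VM$, and $W-I\notin\mathcal V$ because its diagonal is nonzero. Thus $L\ge2$, and every box is regular if $L=2$. For any finite $L$, all sufficiently small boxes around a generic point are regular.

**Proposition 2.2 (Third order exhausts the reduced form).** If $G$ is not divisible, then $\mathcal T_3=\mathcal Z$ generically. In particular, $L\in\{2,3\}$.

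**Proof.** See Appendix A.2.

On a sparse graph the weights have $O(k)$ free coordinates, while $\mathcal Z$ has dimension $k(k-1)$. The model is thus heavily overidentified. Yet, unless $G$ is divisible, the row sums are generically the only linear restrictions on $P$ that survive averaging over the weights.

**Proposition 2.3 (Unobserved random weights).** Suppose that $W$ in (1) is instead an unobserved random element of $\mathcal W$ with unknown law. Let $X$ be uniform on $\{-1,1\}^k$ and independent of $W$, with $E[\varepsilon\mid X,W]=E[\varepsilon\mid W]$ and $\|Y\|_\infty\le B$. The law of $(X,Y)$ determines $\rho$ throughout the box if and only if $G$ is divisible.

**Proof.** See Appendix A.3.

## 3 Asymptotics

Definition 2.2 and the next two propositions also apply when $\mathcal A$ is replaced by an affine subspace that contains an admissible matrix. Proposition 4.2 uses this extension.

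### 3.1 Minimax Lower Bound

**Proposition 3.1 (Confounding at order $\ell$).** Let $\ell\ge2$, and suppose $\dot P\in\mathcal T_\ell$ at some interior point of the box. If $0<\alpha<d/(2\ell)$, then for some $c>0$ and all large $n$,
$$
\mathfrak R_n(\alpha)\ \ge\ c\,\min\left\{n^{-2\ell\alpha/(2\ell\alpha+d)},\ n^{-\ell/(2\ell+2)}\right\}.
$$
Both exponents are smaller than $1/2$.

**Proof.** See Appendix A.4.

The proof compares two random weight functions whose moments agree below order $\ell$. Their difference at order $\ell$ offsets a change in $\rho$ at every value of $Z$.

### 3.2 Higher-Order Orthogonal Estimator

Suppose that $\mathcal T_{\ell-1}$ has constant dimension on the box and nowhere contains $\dot P$. Since $P\notin\mathcal Z$, the same is true of $\mathcal T_{\ell-1}+\mathbb RP$. Project $\dot P$ onto the orthogonal complement of that space and rescale. This gives a continuous matrix function $C(\rho,W)$ with
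$$
C\perp\mathcal T_{\ell-1},\qquad \langle C,P\rangle=0,\qquad \langle C,\dot P\rangle=1. \tag{4}
$$
The score $\psi_t=\langle C(\rho,W(Z_t)),T_t\rangle/m$ of group $t$ is bounded and has mean zero.

**Proposition 3.2 (Asymptotic linearity).** Let $\ell\ge2$. Suppose $\mathcal T_{\ell-1}$ has constant dimension on the box and nowhere contains $\dot P$. If $\alpha>d/(2\ell)$, there are an estimator $\widehat\rho$ and a subsample $\mathcal I$ with $|\mathcal I|\asymp n$ such that
$$
\sup_{\mathcal P_\alpha}E\Big|\widehat\rho-\rho-\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\psi_t\Big|=o(n^{-1/2}).
$$

**Proof.** See Appendix A.5.

Orthogonality leaves a bias of order $\ell$ in the learning error. Bounding that bias at the usual nonparametric rate would require $\alpha>d/(2\ell-2)$, which is Lee's condition when $\ell=2$. The estimator reaches $d/(2\ell)$ by estimating the bias and subtracting it.

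### 3.3 Classification of Supports

**Theorem 1 (Three thresholds).** Consider model (1) under Assumption 2.1, with link-specific weights on a connected graph $G$. Fix any box.

(a) If $G$ is divisible, then $L=\infty$ and $\mathfrak R_n(0)=O(n^{-1/2})$. The rate is attained by $\mathsf a(\overline T)/\mathsf b(\overline T)$, truncated to $[0,1]$, where $\overline T$ is the sample mean of $YX'$.

(b) If $G$ is not divisible, then $L\in\{2,3\}$ and $\inf_n\mathfrak R_n(0)>0$. Moreover:

1. If $\alpha<d/(2L)$, then $\sqrt n\,\mathfrak R_n(\alpha)$ diverges at a polynomial rate.
2. If $\alpha>d/(2L)$ and the box is regular, then $\mathfrak R_n(\alpha)=O(n^{-1/2})$.
3. If $\alpha>d/4$, then $\mathfrak R_n(\alpha)=O(n^{-1/2})$ whether or not the box is regular.

**Proof.** See Appendix A.6.

A connectivity check on the double cover decides between (a) and (b). Within (b), a rank computation for $\mathcal T_2$ at a generic point decides between $d/4$ and $d/6$.

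## 4 Applications to Standard Supports

Every bipartite graph is divisible. This covers rook lattices and the line used as the support in Lee's simulations. Every graph with a leaf is divisible, with $S$ equal to that leaf. There are other cases. If a triangle and a square share one vertex, take $S$ to be that vertex's two neighbors in the square.

One link can remove the property. If a single diagonal is added to a rook lattice, the double cover consists of two 2-connected copies of the lattice joined by two disjoint edges. It is therefore 2-connected, and the threshold rises from $0$ to at least $d/6$.

**Proposition 4.1 (Both positive thresholds occur).**

(a) Join two units when they have at least two common neighbors in $G$. If the resulting graph is connected, then $L=2$. This covers complete graphs with $k\ge4$ and queen lattices with at least two rows and two columns. The triangle also has $L=2$.

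(b) Every odd ring with $k\ge5$ has $L=3$.

(c) On an odd ring, $\dot P\in\mathcal T_2$ when all link weights equal $1/2$.

**Proof.** See Appendix A.7.

Part (c) shows that the regularity condition in Theorem 1 cannot be dropped. On the pentagon, the threshold is $d/6$ on regular boxes. By Proposition 3.1, it is $d/4$ on any box whose interior contains the equal-weights matrix.

The restriction to three values depends on each link having its own weight function. Tying the weights together produces infinitely many thresholds.

**Proposition 4.2 (Tied weights).** On an odd ring with $k$ units, suppose all units put the same unknown weight $w(Z)$ on their clockwise neighbor. Then $L=k-1$. Hence the threshold on regular boxes is $d/(2(k-1))$.

**Proof.** See Appendix A.8.

## 5 Conclusion

In the repeated-network model, the condition $\alpha>d/2$ can always be weakened to $\alpha>d/4$. With link-specific weights, any further improvement at generic parameters stops at $d/6$ unless the support is divisible. On a divisible support the weights need not be learned at all.

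The upper bounds use independent groups and a known design, and Proposition 3.2 uses known $\alpha$. They do not cover Lee's single large network with an estimated first stage. The lower bounds use disturbances that are heteroskedastic and correlated within groups, so stronger assumptions on the disturbances could change the classification. I leave open the boundary case $\alpha=d/(2L)$ and a purely combinatorial criterion that separates $L=2$ from $L=3$.

## Appendix

### A.1 Proof of Proposition 2.1

**Proof idea.** Divisibility gives a matrix identity in which $W$ appears once on each side. Taking traces against the multiplier removes $W$.

Let $\Lambda=\sum_{j\in J}e_j(e_j-e_c)'$ and $D=\operatorname{diag}(\mathbf 1_S)$. For $i\in S$, row $i$ of $W$ is supported on $J\cup\{c\}$ and sums to one, so $e_i'W\Lambda=e_i'W-e_c'$. For $i\notin S$, the row vanishes on $J$. Hence
$$
W\Lambda=DW-\mathbf 1_Se_c' .
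$$
Multiply by $\rho M$, take traces, and use $\rho MW=\rho WM=M-I$:
$$
\operatorname{tr}(M\Lambda)-|J|=\operatorname{tr}(MD)-|S|-\rho\,e_c'M\mathbf 1_S .
$$
Multiplying by $\beta=(1-\rho)m$ and using $m=\sum_j\Pi_{cj}$ gives $\mathsf a(\Pi)=\rho\,\mathsf b(\Pi)$.

Next, $\mathsf b(\Pi)=m(q-e_c'P\mathbf 1_S)$. Since $G$ is connected, $P$ is a stochastic matrix with positive entries, so $0<e_c'P\mathbf 1_S<1$. As $q$ is an integer, $\mathsf b(\Pi)$ is nonzero and its sign depends only on $q$. Compactness gives the uniform bound. $\square$

### A.2 Proof of Proposition 2.2

**Proof idea.** A functional that annihilates $\mathcal T_2$ is described by an antisymmetric array $F_{il}$. Third-order terms force $F_{il}=f_i-f_l$. The connectivity of the double cover then forces $f$ to be constant.

Since $G$ is not divisible, all degrees are at least two. Let $U_i$ be the space of vectors supported on $\mathcal N_i$ with zero sum. Then $\mathcal V$ is spanned by the matrices $e_iu'$ with $u\in U_i$. Define a linear form on $U_i$ by
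$$
a_{il}(u)=u'Me_l .
$$
For distinct $i,j,l$, define a trilinear form on $U_i\times U_j\times U_l$ by
$$
\kappa_{ijl}=a_{ij}a_{jl}a_{li}-a_{il}a_{lj}a_{ji}.
$$
Each factor is evaluated at the vector that belongs to its first index. Permuting the indices changes $\kappa$ at most in sign.

These forms are rational in $(\rho,W)$. To show that one is generically nonzero, a single example suffices, and it may have zero link weights. Write $s\to s'$ when row $s$ puts weight one on $s'$. Unspecified rows are arbitrary probability vectors on the neighbors.

For $0<\rho<1$ and nonnegative $W$, the expansion $M=\sum_t\rho^tW^t$ writes $M_{sl}$ as a sum over walks. Splitting a walk at its first step, or at its first visit to a given vertex, gives three facts.

- (W1) If $s\to s'$ and $s\ne l$, then $M_{sl}=\rho M_{s'l}$.
- (W2) If $s\ne l$, then $M_{sl}\le\rho M_{ll}$.
- (W3) For admissible $W$, $M_{sl}\ge M_{sj}M_{jl}/M_{jj}$. Equality holds exactly when every walk from $s$ to $l$ visits $j$.

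**Step 1: $a_{il}\ne0$ generically for $i\ne l$.** Direct a shortest path from $i$ toward $l$, and let $v$ be its second vertex. Any other neighbor $v'$ of $i$ is off the path. Set $v'\to i$. By (W1), $M_{v'l}=\rho^2M_{vl}$ and $M_{vl}>0$. Hence $a_{il}(e_v-e_{v'})\ne0$.

**Step 2: three cases in which $\kappa$ is generically nonzero.**

*(i) Deleting $j$ separates $i$ from $l$.* Take a generic admissible point. By (W3), $a_{il}=a_{ij}M_{jl}/M_{jj}$ and $a_{li}=a_{lj}M_{ji}/M_{jj}$. Therefore
$$
\kappa_{ijl}(u_i,u_j,u_l)=a_{ij}(u_i)\,a_{lj}(u_l)\,\frac{M_{ji}M_{jl}}{M_{jj}}\;u_j'\phi,
\qquad
\phi_s=\frac{M_{sl}}{M_{jl}}-\frac{M_{si}}{M_{ji}} .
$$
Again by (W3), $\phi$ is positive on the component of $G-j$ that contains $l$, and negative on the component that contains $i$. Both components meet $\mathcal N_j$. So $u_j'\phi\ne0$ for some $u_j\in U_j$.

*(ii) The vertex $o$ has degree at least three and is joined to two other vertices $j,l$ by paths that meet only at $o$.* Shorten the paths so that each contains exactly one neighbor of $o$, say $v_1$ and $v_2$. A third neighbor $v_3$ lies on neither path. Direct the paths from $v_1$ to $j$ and from $v_2$ to $l$, and set $v_3\to o\to v_1$.

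Put $\mu(s)=(M_{sj},M_{sl})$. By (W2), $\mu(j)$ and $\mu(l)$ are linearly independent. By (W1), $\mu(v_1)$ and $\mu(v_2)$ are positive multiples of them, and $\mu(v_3)=\rho^2\mu(v_1)$. Thus $\mu(v_1)-\mu(v_3)$ and $\mu(v_2)-\mu(v_3)$ are independent. It follows that $a_{oj}$ and $a_{ol}$ are generically independent forms. Choose $u\in U_o$ with $a_{ol}(u)=0\ne a_{oj}(u)$. Step 1 then gives $\kappa_{ojl}\ne0$.

*(iii) $G$ is a ring.* Then $k$ is odd. Index the units modulo $k$, put $u_i=e_{i+1}-e_{i-1}$, and set $s\to s+1$ for all $s$. With $D=(l-i)\bmod k$, we have $(1-\rho^k)a_{il}(u_i)=A(D)$, where
$$
A(D)=\rho^{D-1}(1-\rho^2)\quad(1\le D\le k-2),\qquad A(k-1)=\rho^{k-2}-1. \tag{A.1}
$$
Consider three vertices with cyclic gaps $D_1+D_2+D_3=k$. Up to a common factor, the two products in $\kappa$ are $\rho^{k-3}(1-\rho^2)^3$ and $\prod_sA(k-D_s)$. If no gap is one, the second product is $\rho^{2k-3}(1-\rho^2)^3$. Otherwise it vanishes at $\rho=-1$ to order at most two, because $k$ is odd. In both cases the two polynomials differ.

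**Step 3: every triple is covered.** Suppose $G$ is not a ring and none of $i,j,l$ separates the other two. I claim that some vertex $o$ satisfies (ii) for every pair from $\{i,j,l\}\setminus\{o\}$.

Join each two of $i,j,l$ by a path that avoids the third. If the three paths are internally disjoint, they form a cycle. Since $G$ is connected and is not a ring, the cycle has a vertex of degree at least three. Take it as $o$.

Otherwise two of the paths share an interior vertex, say those from $j$ to $i$ and from $j$ to $l$. Let $o$ be the last vertex of the second path that lies on the first. Then $o\notin\{i,j,l\}$, and $o$ is joined to $i,j,l$ by three paths that meet only at $o$. This proves the claim.

**Step 4: first and second order.** Fix a point at which all the generic statements above hold. Any linear functional on matrices has the form $A\mapsto\operatorname{tr}(\Gamma M^{-1}AM^{-1})$. Suppose it annihilates $\mathcal T_3$, so that
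$$
\operatorname{tr}\{\Gamma H(MH)^{s-1}\}=0\qquad(H\in\mathcal V,\ s=1,2,3).
$$
Put $\gamma_{il}(u)=u'\Gamma e_l$ for $u\in U_i$, and substitute $H=\sum_it_ie_iu_i'$. The case $s=1$ gives $\gamma_{ii}=0$. For $s=2$, the coefficient of $t_it_l$ gives
$$
a_{il}(u_i)\gamma_{li}(u_l)+a_{li}(u_l)\gamma_{il}(u_i)=0 .
$$
By Step 1, there are scalars $F_{il}=-F_{li}$ such that
$$
u'\Gamma e_l=F_{il}\,u'Me_l\qquad\text{for all }i,l\text{ and all }u\in U_i. \tag{A.2}
$$

If $F=0$, then $u'\Gamma=0$ on $\sum_iU_i$. This sum equals $\mathbf 1^\perp$, because the double cover is connected. So $\Gamma=\mathbf 1v'$ for some $v$. Since $M^{-1}\mathbf 1=(1-\rho)\mathbf 1$, the functional then annihilates $\mathcal Z$. It remains to prove that $F=0$.

**Step 5: third order.** Let $\Omega_{ijl}=F_{ij}+F_{jl}+F_{li}$. For $s=3$, the coefficient of $t_it_jt_l$ is the sum of $a_{pq}a_{qr}a_{rp}F_{rp}$ over the six orderings $(p,q,r)$ of $i,j,l$. This sum equals $\kappa_{ijl}\Omega_{ijl}$. Hence $\Omega$ vanishes on the triples of Step 2.

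Antisymmetry gives $\Omega_{ijl}=\Omega_{oij}+\Omega_{ojl}+\Omega_{oli}$, and $\Omega$ vanishes when an index is repeated. By Step 3, $\Omega$ therefore vanishes on every triple. Thus $F_{il}=f_i-f_l$, where $f_i=F_{i1}$.

**Step 6: $f$ is constant.** Let $Q=(\Gamma+M\operatorname{diag}f)M^{-1}$. Equation (A.2) now says that $u'Q=f_iu'$ for $u\in U_i$. Suppose $S=\{i:f_i=f_1\}$ is a proper subset. Eigenspaces for distinct eigenvalues are independent, so
$$
\Big(\sum_{i\in S}U_i\Big)\cap\Big(\sum_{i\notin S}U_i\Big)=\{0\}. \tag{A.3}
$$
Choose a column $c_0\in\mathcal N(S)\cap\mathcal N(S^c)$. The double cover remains connected after $c_0$ is deleted. It therefore contains a simple cycle $c_0,i_1,c_1,\dots,i_p,c_p=c_0$ with $i_1\in S$ and $i_p\notin S$.

The vectors $e_{c_s}-e_{c_{s-1}}\in U_{i_s}$ sum to zero. The sum of those with $i_s\in S$ thus lies in both spaces in (A.3). Its $c_0$ coordinate is $-1$, a contradiction. So $F=0$ and $\mathcal T_3=\mathcal Z$. $\square$

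### A.3 Proof of Proposition 2.3

**Proof idea.** If $G$ is not divisible, the convex hulls of the reduced forms for two nearby values of $\rho$ overlap.

If $G$ is divisible, then $ET=E\Pi$ and Proposition 2.1 applies.

Otherwise, use Proposition 2.2 to choose an interior point $(\rho_0,m,W_0)$ of the box at which $\mathcal T_3=\mathcal Z$. The affine hull of $\{P(\rho_0,W):W\in\mathcal W\}$ contains all derivative directions at $W_0$. It is therefore the whole space of matrices with unit row sums. Choose finitely many $W_s\in\mathcal W$ such that the matrices $P(\rho_0,W_s)$ are the vertices of a full-dimensional simplex in that space.

For $\rho_1\ne\rho_0$ close to $\rho_0$, the barycenter of this simplex is still a convex combination of the $P(\rho_1,W_s)$. This gives two finitely supported laws for $W$ with
$$
E_0P(\rho_0,W)=E_1P(\rho_1,W). \tag{A.4}
$$
Given $X$ and $W$, draw $Y\in\{-B,B\}^k$ with probabilities
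$$
2^{-k}\left(1+y'\Pi X/B^2\right). \tag{A.5}
$$
The bracket lies in $[1/2,3/2]$ because $B\ge2km_+$. The conditional mean of $Y$ is $\Pi X$, so (1) holds with $E[\varepsilon\mid X,W]=0$. Since (A.5) is affine in $\Pi$, equation (A.4) makes the two laws of $(X,Y)$ identical. $\square$

### A.4 Proof of Proposition 3.1

**Proof idea.** Two priors on the weight function have almost the same mean reduced form but different values of $\rho$. They can be distinguished mainly through groups with nearly equal characteristics, and such groups are rare.

Let $(\rho_0,m,W_0)$ be the given interior point. Outcomes follow (A.5) with $W=W(Z)$.

**Directions.** For a polynomial curve $H(\cdot)$ in $\mathcal V$ with $H(0)=0$, put
$$
\Xi(H)=\partial_y^\ell P(\rho_0,W_0+H(y))\big|_{y=0}.
$$
Take $H(y)=(y+\eta y^{\ell-j+1})V$, where $V\in\mathcal V$ and $1\le j\le\ell$. The derivative of $\Xi(H)$ in $\eta$ at zero is $\frac{\ell!}{(j-1)!}D_W^jP[V,\dots,V]$. Hence the span of the matrices $\Xi(H)$ contains $\mathcal T_\ell$. We can therefore write $\dot P=\sum_p\omega_p\Xi(H_p)$ as a finite sum. Fix $\tau>0$ with $\tau\max_p|\omega_p|\le1$.

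**Priors.** Let $\lambda_{pc}$, $c\in\mathbb Z^d$, be independent variables on $\{0,\dots,\ell\}$. Under hypothesis 1 they are Binomial$(\ell,1/2)$. Under hypothesis 0 they have probabilities
$$
2^{-\ell}\binom{\ell}{s}\left\{1+\tau\omega_p(-1)^{\ell-s}\right\}.
$$
By the formula for the $\ell$th finite difference, moments below order $\ell$ agree, and $(E_0-E_1)\lambda_{pc}^\ell=\tau\omega_p2^{-\ell}\ell!$.

Choose a smooth $\varphi\ge0$, supported in $(-1,1)^d$, with $\sum_c\varphi(x-c)^\ell=1$. It can be obtained by normalizing a bump function that is positive on $[-1/2,1/2]^d$. For a small constant $c_0>0$, set
$$
b=n^{-2/(2\ell\alpha+d)},\qquad \epsilon=c_0\min\{b^\alpha,n^{-1/(2\ell+2)}\},\qquad \Delta=\tau2^{-\ell}\epsilon^\ell,
$$
$$
W_\lambda(z)=W_0+\sum_pH_p\Big(\epsilon\sum_c\lambda_{pc}\varphi(z/b-c)\Big).
$$
Hypothesis 0 uses $\rho_0$, and hypothesis 1 uses $\rho_1=\rho_0+\Delta$. Both use $m$.

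The derivatives of order $s$ of $W_\lambda-W_0$ are $O(\epsilon b^{-s})$, so its $C^\alpha$ norm is $O(c_0)$. For small $c_0$ and large $n$, both priors are supported on $\mathcal P_\alpha$.

**One group.** Expand $P(\rho_0,W_\lambda(z))$ in the boundedly many variables $\epsilon\lambda_{pc}$ that affect $z$. Among monomials of degree at most $\ell$, only pure $\ell$th powers have different expectations under the two priors. Thus, uniformly in $z$,
$$
(E_0-E_1)P(\rho_0,W_\lambda(z))=\Delta\sum_p\omega_p\Xi(H_p)\sum_c\varphi(z/b-c)^\ell+O(\epsilon^{\ell+1})=\Delta\dot P+O(\epsilon^{\ell+1}).
$$
Also $P(\rho_1,W_\lambda)-P(\rho_0,W_\lambda)=\Delta\dot P+O(\epsilon^{\ell+1})$. Therefore
$$
E_0P(\rho_0,W_\lambda(z))-E_1P(\rho_1,W_\lambda(z))=O(\epsilon^{\ell+1}). \tag{A.6}
$$

**The full sample.** Condition on all $(X_t,Z_t)$. Join two groups when their characteristics are within $2b$ in the maximum norm. Different components depend on different variables $\lambda_{pc}$, so their outcomes are independent under each mixture. For a component of $s$ groups, the mixture density relative to the uniform law is
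$$
q_\sigma=E_\sigma\prod_t\left\{1+m\,y_t'P(\rho_\sigma,W_\lambda(Z_t))X_t/B^2\right\}\ \ge\ 2^{-s},\qquad\sigma=0,1 .
$$
If $s=1$, then (A.6) gives $|q_0-q_1|=O(\epsilon^{\ell+1})$.

If $s\ge2$, first replace $\rho_1$ by $\rho_0$, at a cost of $O(s(3/2)^s\epsilon^\ell)$. Then expand the product in $\epsilon$. The terms of order below $\ell$ are polynomials in $\lambda$ of degree below $\ell$, so their expectations agree. By Leibniz's rule, the remainder is $O(s^\ell(3/2)^s\epsilon^\ell)$.

The squared Hellinger distance for a component is at most $\int(q_0-q_1)^2/q_0$. It is therefore $O(\epsilon^{2\ell+2})$ when $s=1$, and at most $K^s\epsilon^{2\ell}$ when $s\ge2$, for a constant $K$.

Counting spanning trees, the expected number of components of size $s\ge2$ is at most
$$
\binom ns s^{s-2}(4b)^{d(s-1)}\le en\{en(4b)^d\}^{s-1}.
$$
Here $nb^d\to0$, because $\alpha<d/(2\ell)$. Squared Hellinger distance is subadditive over independent components. For the two full mixtures it is therefore
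$$
O\big(n\epsilon^{2\ell+2}+n^2b^d\epsilon^{2\ell}\big)=O(c_0^{2\ell}).
$$
For small $c_0$, their total variation distance is at most $1/2$. Every estimator satisfies $|\widehat\rho-\rho_0|+|\widehat\rho-\rho_1|\ge\Delta$. One of its two average risks is thus at least $\Delta/4$, which is the stated bound. $\square$

### A.5 Proof of Proposition 3.2

**Proof idea.** The bias of the projected score is an integral of products of at least $\ell$ small regression functions. These integrals can be estimated with error $o(n^{-1/2})$.

Put $\nu=\alpha/d$ and $r=n^{-\nu/(1+2\nu)}\log n$. The sample is split into a fixed number of parts, each of size proportional to $n$. Every operation below uses a fresh part.

Let $K_j$ be the orthogonal projection in $L^2[0,1]^d$ onto functions that are polynomials of degree below $\alpha$ on each of the $x_j=2^{jd}$ dyadic cubes. Its kernel is $O(x_j)$ and vanishes unless both arguments lie in the same cube. Hence $K_j$ is uniformly bounded in the supremum norm. Taylor's theorem gives $\|f-K_jf\|_\infty=O(x_j^{-\nu}\|f\|_{C^\alpha})$. Choose $j_*$ so that $x_*:=x_{j_*}\asymp n^{1/(1+2\nu)}$.

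**Lemma A.1 (Products of small regression functions).** Let $s\ge2$ and $s\nu>1/2$. Let $v$ be a known bounded function. Suppose $f_1,\dots,f_s$ are regressions on $Z$ of bounded observable variables, with $\|f_l\|_{C^\alpha}=O(1)$ and $\|f_l\|_\infty=O(r)$. Then $\int vf_1\cdots f_s$ can be estimated with mean absolute error $o(n^{-1/2})$, uniformly under these bounds.

*Proof.* In this proof, $\lesssim$ ignores constants and powers of $\log n$. Put $D_{j_*}=K_{j_*}$, and $D_j=K_j-K_{j-1}$ for $j>j_*$. These are orthogonal projections. Stopping when $x_j^{-\nu}\asymp1/n$ leaves $O(\log n)$ levels and changes the integral by $O(1/n)$. Expand the product into the terms
$$
\int v\prod_l\bar f_l,\qquad \bar f_l=D_{j_l}f_l,\qquad \|\bar f_l\|_\infty\lesssim x_{j_l}^{-\nu}.
$$
Choose $\tau<1$ with $s\nu\tau>1/2$. Discard the terms with $\prod_lx_{j_l}>n^{s\tau}$. Each is $\lesssim n^{-s\nu\tau}$.

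For a retained term, estimate $\bar f_l(z)$ by the average $\widehat f_l(z)$ of $D_{j_l}(z,Z_t)$ times the corresponding observable. Use a separate subsample for each $l$. These estimates are unbiased and independent. Since $x_j^{-2\nu}\lesssim x_*/n$, we have
$$
\|\bar f_l\|_\infty^2\lesssim x_*/n,\qquad \sup_zE\widehat f_l(z)^2\lesssim x_{j_l}/n .
$$
If a random function $\chi$ is independent of subsample $l$, then
$$
E\Big\{\int\chi(\widehat f_l-\bar f_l)\Big\}^2\lesssim n^{-1}E\|D_{j_l}\chi\|_2^2\le n^{-1}E\|\chi\|_2^2 .
$$
Relabel the factors so that $j_1$ is largest, and write
$$
\prod_l\widehat f_l-\prod_l\bar f_l=\sum_l\bar f_1\cdots\bar f_{l-1}(\widehat f_l-\bar f_l)\widehat f_{l+1}\cdots\widehat f_s .
$$
The integral of the $l$th summand against $v$ has mean square
$$
\lesssim\frac1n\Big(\frac{x_*}n\Big)^{l-1}\prod_{i>l}\frac{x_{j_i}}n
\ \le\ n^{-s}\prod_{i\ge2}x_{j_i}
\ \le\ n^{-1-(1-\tau)(s-1)} .
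$$
The last inequality uses $\prod_{i\ge2}x_{j_i}\le(\prod_ix_{j_i})^{(s-1)/s}$. Each discarded term and each estimation error is thus smaller than $n^{-1/2}$ by a power of $n$. There are only $O((\log n)^s)$ terms. $\square$

**Preliminary estimator.** Let $\widetilde\Pi(z)$ be the average of $K_{j_*}(z,Z_t)T_t$. Apply Bernstein's inequality to its $O(x_*)$ coefficients in a cube-by-cube orthonormal basis. With probability at least $1-1/n$,
$$
\|\widetilde\Pi-\Pi\|_\infty=O\big(\sqrt{x_*\log n/n}\big)=o(r).
$$
Take a countable subset of the parameter class that is dense in the supremum norm. Select from it $(\bar\rho_0,\bar m,\bar W(\cdot))$ whose reduced form minimizes the distance to $\widetilde\Pi$ up to $1/n$. By (3), all three components have error $o(r)$ on the event above. Condition on the preliminary sample and on this event.

**Bias identity.** Let $\bar\rho$ be any point of the interval
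$$
[\rho_-,\rho_+]\cap[\bar\rho_0-r,\bar\rho_0+r], \tag{A.7}
$$
which contains $\rho$ for large $n$. Put
$$
\bar\Pi(z)=\bar mP(\bar\rho,\bar W(z)),\qquad \bar C(z)=C(\bar\rho,\bar W(z))/\bar m .
$$
Extend $m(\Pi)$ and $W(\Pi)$ to matrices near the model by (3), followed in the case of $W$ by orthogonal projection onto $\mathcal A$. For a small matrix $\delta$, define
$$
\Psi_z(\delta)=m(\bar\Pi(z)+\delta)\,\big\langle\bar C(z),P(\bar\rho,W(\bar\Pi(z)+\delta))\big\rangle .
$$
This is a known function. Its derivatives of each order are bounded, uniformly in $z$, on a fixed neighborhood of zero. By (4), its Taylor terms of degree below $\ell$ vanish. At $\delta(z)=\Pi(z)-\bar\Pi(z)$, the last condition in (4) gives
$$
\langle\bar C,\Pi\rangle-\Psi_z(\delta)=m\big\langle\bar C,P(\rho,W)-P(\bar\rho,W)\big\rangle=(\rho-\bar\rho)\{1+O(r)\}. \tag{A.8}
$$

Choose an integer $p\ge\ell$ with $r^p=o(n^{-1/2})$. Up to that error, $\int\Psi_z(\delta(z))\,dz$ is a finite sum of integrals of monomials in the entries of $\delta$. Their degrees lie between $\ell$ and $p$, and their coefficients are known and bounded.

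The entries of $\delta$ are regressions on $Z$ of the entries of $T-\bar\Pi(Z)$. They have bounded $C^\alpha$ norms and size $O(r)$. Since $\ell\nu>1/2$, Lemma A.1 provides an estimate $\widehat\Psi$ of the integral with mean absolute error $o(n^{-1/2})$.

**Iteration.** On a fresh subsample $\mathcal I$, set
$$
\bar\rho^{+}=\bar\rho+\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\langle\bar C(Z_t),T_t\rangle-\widehat\Psi .
$$
By (A.8), the error $\bar\rho^+-\rho$ is the sum of three terms: a term bounded by $O(r)|\bar\rho-\rho|$, the centered sample average, and a term that is $o(n^{-1/2})$ in mean.

Start at $\bar\rho_0$ and perform $p$ updates, projecting onto (A.7) after each one. The mean absolute error is then $O(n^{-1/2})$.

Perform one more update and truncate it to $[0,1]$ to obtain $\widehat\rho$. The first error term is now $o(n^{-1/2})$ in mean. By uniform continuity, $\bar C(z)-C(\rho,W(z))/m\to0$ uniformly. The centered average therefore differs from the average of the $\psi_t$ by $o(n^{-1/2})$ in mean.

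By Hoeffding's inequality, $\rho+|\mathcal I|^{-1}\sum\psi_t$ leaves $[0,1]$ with exponentially small probability, so truncation preserves the expansion. Failure of the preliminary event contributes $O(1/n)$. All bounds are uniform over $\mathcal P_\alpha$. $\square$

### A.6 Proof of Theorem 1

**Proof idea.** The graph results determine the possible values of $L$, and the risk bounds convert $L$ into a threshold.

(a) By Proposition 2.1, $\mathsf a(ET)=\rho\,\mathsf b(ET)$ and $|\mathsf b(ET)|$ is uniformly bounded below. By Chebyshev's inequality, $|\mathsf b(\overline T)|\ge|\mathsf b(ET)|/2$ except with probability $O(1/n)$. When this holds, the error is at most a constant times $|(\mathsf a-\rho\mathsf b)(\overline T-ET)|$, which has mean $O(n^{-1/2})$. A zero denominator may be handled arbitrarily. If $L$ were finite, Proposition 3.1 would contradict this rate.

(b) Proposition 2.2 gives $L\in\{2,3\}$. Every box contains a generic interior point, so statement 1 follows from Proposition 3.1 with $\ell=L$. Statements 2 and 3 follow from Proposition 3.2 with $\ell=L$ and $\ell=2$, respectively.

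For $\mathfrak R_n(0)$, partition the cube into $N$ cells of equal volume. Make $W(\cdot)$ constant on each cell, with values drawn independently from one of the two laws in (A.4). Generate outcomes by (A.5). If all $Z_t$ lie in different cells, the two mixtures agree. Their total variation distance is thus at most $n^2/N$. Letting $N\to\infty$ gives $\mathfrak R_n(0)\ge|\rho_1-\rho_0|/2$. $\square$

### A.7 Proof of Proposition 4.1

**Proof idea.** Common neighbors force $F=0$ already at second order. On longer rings, second-order confounding requires an inconsistent linear system.

(a) These graphs are not divisible. Equation (A.2) was derived using only $\mathcal T_2$, so it suffices to show that it implies $F=0$.

Suppose $i$ and $j$ have common neighbors $v\ne v'$, and fix $l$. Assume that $v$ is at least as close to $l$ as $v'$ is. A shortest path from $v$ to $l$ avoids $v'$ and at least one of $i,j$, say $i$. Direct that path toward $l$ and set $v'\to i\to v$. By (W1), $M_{v'l}\ne M_{vl}$, so this inequality holds generically.

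Applying (A.2) to $e_v-e_{v'}\in U_i\cap U_j$ gives $F_{il}=F_{jl}$. By the connectivity assumption, $F_{il}=F_{ll}=0$ for all $i$. In a queen lattice, two cells that share a side have two common neighbors in a $2\times2$ block, so the assumption holds.

For the triangle, the vectors $u_i=e_{i+1}-e_{i-1}$ sum to zero. Evaluating the forms at these vectors, (A.2) gives
$$
F_{12}a_{12}=F_{23}a_{32},\qquad F_{23}a_{23}=F_{31}a_{13},\qquad F_{31}a_{31}=F_{12}a_{21}.
$$
If one of these three entries of $F$ is nonzero, all are. Multiplying the equations then gives $\kappa_{123}=0$, contrary to Step 2(iii).

(b) Use the same $u_i$, and write $a_{il}$ for $a_{il}(u_i)$. Since $k$ is odd, the only linear relation among the $u_l$ is $\sum_lu_l=0$. For $l\ne i$, put $\sigma_{il}=(-1)^{(l-i)\bmod k}$, so that $\sigma_{li}=-\sigma_{il}$. Telescoping gives
$$
\sum_{l\ne i}\sigma_{il}u_l=2e_i-e_{i+1}-e_{i-1}.
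$$
Up to a multiple of $u_i$, this is row $i$ of $2(I-W)$.

The span of the matrices $H$ and $HMH$ consists of the matrices whose row $i$ is $\sum_{l\ne i}b_{il}a_{il}u_l'$ plus a multiple of $u_i'$, for a symmetric array $b$. Hence $\dot P\in\mathcal T_2$ exactly when
$$
b_{il}a_{il}=\sigma_{il}+\lambda_i\qquad(i\ne l) \tag{A.9}
$$
for some symmetric $b$ and some $\lambda$. In that case the homogeneous system
$$
(\eta\sigma_{il}+\lambda_i)a_{li}=(\eta\sigma_{li}+\lambda_l)a_{il}\qquad(i\ne l)
$$
has a nonzero solution $(\eta,\lambda)$. I show that it has none at the weights $s\to s+1$ when $\rho$ is small. Full column rank then holds generically.

Suppose $\eta=0$ and $\lambda\ne0$. Then every $\lambda_i$ is nonzero. Multiplying the equations around a triple gives $\kappa=0$, contrary to Step 2(iii).

Suppose $\eta=1$. Averaging over rotations gives a solution with all $\lambda_i$ equal to some $\lambda$. By (A.1), the equations for gaps one and two are
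$$
(\lambda-1)(\rho^{k-2}-1)=(\lambda+1)(1-\rho^2),\qquad (\lambda+1)\rho^{k-4}=\lambda-1 .
$$
As $\rho\to0$, the first forces $\lambda\to0$ and the second forces $\lambda\to1$. Thus $L\ne2$, and Proposition 2.2 gives $L=3$.

(c) At equal weights, $M_{sl}$ is proportional to $\cosh\{\theta(k/2-D)\}$, where $\cosh\theta=1/\rho$ and $D=(l-s)\bmod k$. Thus $a_{il}$ is proportional to $\sinh\{\theta(k/2-D)\}$ with $D=(l-i)\bmod k$. For $i\ne l$ it is nonzero and antisymmetric. So $b_{il}=\sigma_{il}/a_{il}$ and $\lambda=0$ solve (A.9). $\square$

### A.8 Proof of Proposition 4.2

**Proof idea.** All matrices involved are circulant, so confounding reduces to polynomial interpolation.

Let $O$ be the cyclic shift matrix, $H=(O-O^{-1})/2$, and $x=2w-1$. Then $W=(O+O^{-1})/2+xH$. We have $\dot P\in\mathcal T_j$ exactly when $W-I=H\,q(MH)$ for a polynomial $q$ of degree below $j$. Complex coefficients may be allowed, since one can take real parts.

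Both sides vanish at frequency zero. At the frequency $\phi_l=2\pi l/k$, $1\le l\le k-1$, the ratio of the eigenvalues of $W-I$ and $H$ is $x+\mathrm i\tan(\phi_l/2)$. The eigenvalue of $MH$ is
$$
\frac1{\rho(r_l-x)},\qquad r_l=\frac{1-\rho\cos\phi_l}{\mathrm i\rho\sin\phi_l}.
$$
So $\dot P\in\mathcal T_j$ exactly when a polynomial of degree below $j$ takes the values $t_l=\tan(\phi_l/2)$ at the points $1/(r_l-x)$.

For odd $k$, the numbers $\sin\phi_l$ are distinct. Letting $\rho\to0$ shows that the $r_l$ are generically distinct. Interpolation then gives $L\le k-1$.

Suppose that degree at most $k-3$ sufficed generically, and fix a generic $\rho$. For all $x$ in an interval, $(r_l-x)^{k-3}t_l$ would be a polynomial in $r_l$ of degree at most $k-3$. Its divided difference over the $k-1$ nodes would vanish. Comparing powers of $x$ gives
$$
\sum_l\frac{r_l^{\,s}\,t_l}{\prod_{i\ne l}(r_l-r_i)}=0,\qquad s=0,\dots,k-3 .
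$$
This Vandermonde system has rank $k-2$, and its solutions are the constant vectors. But $t_l$ is not constant. Hence $L=k-1$. Propositions 3.1 and 3.2 give the threshold. $\square$
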